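# Collusion from Independent Experiments in Gradient Pricing with Constant Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study competing firms that each run constant-stepsize gradient ascent on their current profit and estimate the slope of their demand from randomized price experiments. Each firm sees only its own prices and sales, and different firms experiment independently. For asymmetric linear demand and experiments of geometric duration, we prove that the learned pricing rules converge almost surely, from every initialization, to a unique limit. We also give a non-asymptotic rate.

If even one firm's experiments can last longer than one period, every firm's limiting price and profit exceed their Nash values. If all firms' experiments can, the limit is collusive in the strong sense: the learned rules punish price cuts and form a Nash equilibrium of the repeated game. The discount factor of each firm in this game is exactly the probability that its experiment continues for another period. Moreover, each firm raises its own limiting profit by lengthening its experiments, whatever parameters its rivals use.

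## 1 Introduction

Suppose that $n$ competing firms set prices by the iteration
$$
p_{i,t}=\theta_{i,t}+x_{i,t},\qquad \theta_{i,t+1}=\theta_{i,t}+\alpha_i\,(q_{i,t}-\beta_{i,t}\,p_{i,t}),\qquad t=1,2,\dots \tag{1.1}
$$
Here $p_{i,t}$ is the price of firm $i$ net of cost, $q_{i,t}$ is its sales, and $x_{i,t}$ is a random perturbation. The firm uses the perturbation to form an estimate $\beta_{i,t}$ of the price sensitivity of its demand. Thus $q_{i,t}-\beta_{i,t}p_{i,t}$ estimates the derivative of its current profit. The rule has no model of competitors and puts no weight on future profit.

Whether pricing algorithms can learn to collude is a central question about multi-agent learning. Collusion in the economic sense means high prices sustained by a scheme of rewards and punishments [Har18]. Calvano et al. [CCDP20] observed such schemes in simulations of Q-learning. Their findings have been contested on the grounds that learning is very slow and needs matched hyperparameters [dBMS22]. We address the theoretical problem behind this debate in the following form.

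**Question.** *Is there a learning rule, with no collusive feature built in, for which all of the following can be proved?*

- *(a) It converges with probability one from every initialization, using only each firm's own data and uncoordinated hyperparameters.*
- *(b) All limiting prices and profits exceed their Nash values.*
- *(c) The learned behavior punishes deviations enough to make them unprofitable.*

To our knowledge, no earlier result establishes all three properties. Gradient learners with independent experiments seem unlikely candidates, since existing analyses show that such methods reach the Nash equilibrium [BLM18, NFD+23, LW26]. In those analyses, however, an experiment ends before the rivals can react to it. We let the perturbation of firm $i$ persist from one period to the next with probability $\rho_i$, and obtain a positive answer for linear demand.

**Global convergence.** The slope estimates converge almost surely to a unique vector $\beta^*$. This holds for any number of asymmetric firms and any bounded demand shocks. With suitable averaging the error is $\widetilde O(t^{-1/2})$, with a constant polynomial in the problem parameters.

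**Markup and experiment length.** Let $\tau_i=\rho_i/(1-\rho_i)$. If some $\tau_i$ is positive, all limiting prices and profits exceed their Nash values. The markup is governed by the products $\tau_i\alpha_j$ of one firm's experiment length and another firm's stepsize. It does not depend on the size of the perturbations. As the products grow, prices approach the consistent conjectures equilibrium [Bre81], where profits can be an arbitrarily large multiple of Nash profits.

**Punishment and equilibrium.** A price cut lowers the rivals' sales, so their gradient steps lower their prices. We show that a persistent experiment measures the effect of this reaction with weight $\rho_i^l$ at lag $l$. A myopic learner therefore settles at the price that a fully informed firm with discount factor $\rho_i$ would choose, and no deviation is profitable at this discount factor.

**Incentives.** Every firm's limiting profit increases with every $\rho_i$. A small change to the estimator restores competition, but a firm that adopts it lowers its own profit.

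**Paper Organization.** Section 2 discusses earlier work, and Section 3 specifies the market and the learners. The results are stated in Section 4 and their proofs are outlined in Section 5. Section 6 lists limitations. Complete proofs are in the appendix.

## 2 Related Work

### 2.1 Convergence to Competitive Prices

Bandit gradient play with vanishing stepsizes converges to the Nash equilibrium in strictly monotone games [BLM18]. Similar guarantees hold for gradient methods that estimate the effect of a player's own action from injected noise [NFD+23, LSM24]. The update (1.1) is of this type. Mean-based algorithms also reach competitive outcomes in several Bertrand models [BDO24].

The work closest to ours is that of Light and Wang [LW26]. They show that experimenting sellers can converge to a conjectural variations equilibrium, with conjectures induced by correlation between different sellers' experiments. Independent experimentation gives the Nash equilibrium in their model [LW26, Corollary 1]. Our results show that independence across firms stops being sufficient once rivals update during an experiment.

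### 2.2 Supra-Competitive Prices and Collusion

High prices can result from misspecified demand models or from accidental correlation between learners [CHK15, HMP21, BM22, BFW26]. For example, Baek, Farias and Wu [BFW26] prove this for estimate-then-optimize pricing in a fluid limit, under conditions on the exploration prices. These works concern property (b).

Other results obtain equilibrium behavior under additional structure.

- The algorithms of [MdB22] are designed to collude.
- Folk theorems for learning dynamics give convergence locally or with positive probability [CCPW22, AMP24].
- The Q-learners of [BDCG25] are trained by self-play from an optimistic initialization.
- In [ACK+24], one seller runs a no-regret algorithm and the other optimizes against it.

Relatedly, a slow learner facing a fast one becomes a Stackelberg leader [ZMSJ21]. In our model this is the limit $\rho_1\to1$ with all other $\rho_j=0$. Opponent shaping [FCA+18] anticipates a rival's gradient step by explicitly differentiating through it.

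### 2.3 Conjectural Variations and Stochastic Approximation

Consistent conjectures were studied in [Bre81, Per82]. Their stability in two-player quadratic games is analyzed in [CCBR23]. The idea that linear reaction rules can be equilibria of a repeated game is classical [KS85], as is the benefit of committing to softer price competition [FJ87]. Our contribution is to show that myopic learners find such rules without observing one another.

Our averaging argument uses the Poisson equation method for Markovian stochastic approximation [BMP90]. To compute the correlation between the iterates and the noise, we use test functions that multiply the iterate by a function of the noise state. Huo, Chen and Xie [HCX22] use such test functions to characterize the stationary bias of constant-stepsize linear stochastic approximation. Uniqueness of our limit follows from the classical argument for monotone concave maps [Kra64].

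## 3 Set-up and Assumptions

### 3.1 Problem Set-up

There are $n\ge2$ firms. Prices are measured net of constant unit costs, so firm $i$ earns $p_{i,t}q_{i,t}$ in period $t$. Sales are
$$
q_t=a-Bp_t+\xi_t,\qquad B_{ii}=b_i,\qquad B_{ij}=-g_{ij}\quad(j\ne i), \tag{3.1}
$$
where $\xi_t$ is a demand shock. Prices and sales are not truncated at zero. The firms do not know $a$ or $B$.

Each firm runs (1.1) from an arbitrary $\theta_{i,1}\in\mathbb R$ and $\beta_{i,1}\in[0,\bar\beta_i]$. Its first perturbation is uniform on $\{-\sigma_i,\sigma_i\}$, where $\sigma_i>0$. In each later period it keeps the perturbation with probability $\rho_i\in[0,1)$ and otherwise redraws it uniformly. An experiment thus lasts $1+\tau_i$ periods on average. The perturbation sequences of different firms are independent.

The firm estimates its slope by the instrumental variables ratio, with its own perturbation as the instrument:
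$$
N_{i,t}=-\langle x_iq_i\rangle_t,\qquad D_{i,t}=\langle x_ip_i\rangle_t,\qquad
\beta_{i,t+1}=\operatorname{clip}_{[0,\bar\beta_i]}\left(\frac{N_{i,t}}{\max\{D_{i,t},\,t^{-1/2}\}}\right). \tag{3.2}
$$
The brackets denote the running average of firm $i$,
$$
\langle y\rangle_t=(1-\eta_t)\langle y\rangle_{t-1}+\eta_ty_t,\qquad \eta_t=\frac{h_i}{t+h_i-1},\qquad h_i\ge1 .
$$
The choice $h_i=1$ gives the sample mean. Larger values give polynomial-decay averaging [SZ13].

### 3.2 Assumptions

**Assumption 1.** All $a_i$, $b_i$ and $g_{ij}$ are positive, and $\lambda:=\max_i\sum_{j\ne i}g_{ij}/b_i<1$.

In words, the products are substitutes, and a uniform price increase lowers every firm's sales. We write $\mu_i=b_i-\sum_{j\ne i}g_{ij}$, so that $\mu_i\ge(1-\lambda)b_i$.

**Assumption 2.** The sequence $(\xi_t)$ is deterministic, and $|\xi_{i,t}|\le\xi_{\max}$ for all $i,t$.

By conditioning, this covers bounded random shocks that are independent of the experiments. Such shocks may be correlated across firms and over time.

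**Assumption 3.** For every $i$, we have $\bar\beta_i\ge b_i$ and $0<\alpha_i\le1/(b_i+\bar\beta_i)$.

This condition places no relation between the parameters of different firms.

### 3.3 Notations

We write $\|\cdot\|$ for the maximum norm and the operator norm it induces, and $e_i$ for the $i$th basis vector. Vector inequalities, including strict ones, hold in every coordinate. The subscript $-i$ deletes coordinate $i$, or row and column $i$. Let $g_{i\bullet}=(g_{ij})_{j\ne i}$ and $g_{\bullet i}=(g_{ji})_{j\ne i}$. For $\beta\ge0$, define
$$
\Lambda=\operatorname{diag}(\alpha),\qquad M(\beta)=B+\operatorname{diag}(\beta),\qquad Q(\beta)=I-\Lambda M(\beta).
$$
With fixed slopes $\beta$ and no noise, the rest point of (1.1) and the profits there are
$$
p(\beta)=M(\beta)^{-1}a,\qquad \Pi_i(\beta)=\beta_i\,p_i(\beta)^2 .
$$
The first-order conditions of the one-period game are $q_i=b_ip_i$. Its unique Nash equilibrium is therefore $p^N=p(b)$, with profits $\Pi^N=\Pi(b)$.

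We also set
$$
m=\min_i\alpha_i\mu_i,\qquad \Delta=\frac{2\max_i\sigma_i+\xi_{\max}\max_i\alpha_i}{m}.
$$
The *noise radius* $\Delta$ tends to zero with the size of the perturbations and shocks.

The letter $C$ denotes a quantity that may change between occurrences. It is bounded by a universal polynomial in $n$, $\|a\|$, $\xi_{\max}$, $\|\theta_1\|$, $1/(1-\lambda)$ and the largest values of $\bar\beta_i$, $1/b_i$, $1/\alpha_i$, $\sigma_i$, $1/\sigma_i$, $\tau_i$ and $h_i$.

## 4 Main Results

### 4.1 Convergence to a Unique Limit

For $\beta\ge0$, put $S_i(\beta,0)=b_i$. For $\rho\in(0,1]$, define
$$
S_i(\beta,\rho)=b_i-g_{i\bullet}^\top H^{-1}g_{\bullet i},\qquad H=M_{-i}(\beta)+\frac{1-\rho}{\rho}\Lambda_{-i}^{-1}. \tag{4.1}
$$
We call $S_i$ the *discounted slope* of firm $i$. The name comes from the following expansion, which Lemma A.1 proves for $0\le\beta\le\bar\beta$:
$$
S_i(\beta,\rho)=b_i-\sum_{l\ge1}\rho^l\,k_{i,l}(\beta),\qquad k_{i,l}(\beta)=g_{i\bullet}^\top Q_{-i}(\beta)^{l-1}\Lambda_{-i}\,g_{\bullet i}\ \ge0. \tag{4.2}
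$$
The number $k_{i,l}$ is the gain in firm $i$'s sales, caused by its rivals' updates, $l$ periods after it raises its price by one unit for one period. Let $F_i(\beta)=S_i(\beta,\rho_i)$.

**Theorem 4.1.** *Under Assumptions 1–3, the map $F$ has a unique fixed point $\beta^*\ge0$, and $\mu\le\beta^*\le b$. Let $p^*=p(\beta^*)$. For $\delta\in(0,1)$, define*
$$
\gamma=\min\Big\{\frac12,\ \min_i\frac{(1-\lambda)\mu_ih_i}{4(b_i+\bar\beta_i)}\Big\},\qquad L_t=\log\frac{8n^2t^2}{\delta},\qquad \varepsilon_t=\frac{\sqrt{L_t}}{t^{\gamma}} .
$$
*For every initialization, with probability at least $1-\delta$, the following hold for all $t\ge1$:*

1. $\|\beta_t-\beta^*\|\le C\varepsilon_t$.
2. $\|p_t-p^*\|\le\Delta+C\varepsilon_t$.
3. $\big\|\frac1t\sum_{s\le t}p_s-p^*\big\|\le C\varepsilon_t+C\big\|\frac1t\sum_{s\le t}\xi_s\big\|$.

*In particular, $\beta_t\to\beta^*$ almost surely.*

The proof is in Appendices A.1–A.4. The limit depends on the learners only through $\alpha$ and $\rho$. If $h_i\ge2(b_i+\bar\beta_i)/((1-\lambda)\mu_i)$ for all $i$, then $\gamma=1/2$, and the slopes reach accuracy $\epsilon$ within $\widetilde O(C/\epsilon^2)$ periods.

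The same proof covers a single firm, for which $\beta^*=b$. Rivals whose prices are bounded and do not react can be absorbed into the shock. Against such rivals, the rule therefore learns the true slope.

### 4.2 Characterization of the Markup

Write $\Pi^*=\Pi(\beta^*)$ for the limiting profits.

**Theorem 4.2.** *Under Assumptions 1–3:*

1. *If all $\rho_i=0$, then $p^*=p^N$. Otherwise $p^*>p^N$ and $\Pi^*>\Pi^N$.*
2. *Every coordinate of $p^*$ and of $\Pi^*$ is strictly increasing in each $\rho_i$. It is also strictly increasing in $\alpha_i$ whenever $\rho_j>0$ for some $j\ne i$.*

Suppose some $\rho_i>0$ and the noise radius is small enough. Then Theorems 4.1 and 4.2 imply that, almost surely, every firm earns more than its Nash profit in every sufficiently late period. Part 2 shows that no agreement on hyperparameters is needed. Measured by $\Pi_i^*$, longer experiments strictly dominate shorter ones.

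The next theorem quantifies the markup at both ends of the parameter range. To state it, suppose firm $i$ conjectures that its rivals' prices move by a vector $r$ per unit change in its own. Its first-order condition is then $q_i=\beta_ip_i$, with $\beta_i=b_i-g_{i\bullet}^\top r$. The conjecture is *consistent* if $r$ equals the response implied by the rivals' first-order conditions, which is $M_{-i}(\beta)^{-1}g_{\bullet i}$. A consistent conjectures equilibrium is thus a solution of $\beta_i=S_i(\beta,1)$ for all $i$.

**Theorem 4.3.** *Under Assumptions 1–3, let $\kappa_+$ and $\kappa_-$ be the largest and smallest of the products $\tau_i\alpha_j$ with $i\ne j$. The following hold, with implied constants depending only on $a$ and $B$.*

1. *With $\psi_i=\tau_i\,p_i^N\sum_{j\ne i}\alpha_jg_{ij}g_{ji}$,*
$$p^*-p^N=M(b)^{-1}\psi+O(\kappa_+^2).$$
2. *There is a unique consistent conjectures equilibrium $\beta^{\rm cc}\ge0$. It satisfies $p^*\le p(\beta^{\rm cc})$ and, if $\kappa_->0$, $p^*=p(\beta^{\rm cc})+O(1/\kappa_-)$.*
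3. *In a symmetric duopoly with $\kappa=\tau\alpha>0$,*
$$\beta^*=\sqrt{\Big(b+\frac1{2\kappa}\Big)^2-g^2}-\frac1{2\kappa},\qquad p^*=\frac{a}{b-g+\beta^*}.$$
*The ratios $p^*/p^N$ and $\Pi^*/\Pi^N$ are unbounded over such duopolies.*

For example, take $b=1$, $g=0.9$, $\alpha=1/4$ and $\tau=20$. Part 3 gives margins 74% above the Nash level and profits 61% above it. Theorems 4.2 and 4.3 are proved in Appendix A.5.

### 4.3 Punishment and Equilibrium

Consider the repeated game with demand $q_t=a-Bp_t$ for $t=0,1,\dots$. The *learned rule* of firm $j$ is
$$
p_{j,0}=p_j^*,\qquad p_{j,t+1}=p_{j,t}+\alpha_j(q_{j,t}-\beta_j^*p_{j,t}). \tag{4.3}
$$
If all firms follow it, prices stay at $p^*$.

**Theorem 4.4.** *Under Assumptions 1–3, let the rivals of firm $i$ follow (4.3), and let firm $i$ post prices $p_i^*+d_t$ for a bounded sequence $(d_t)$. For any discount factor $\varphi\in(0,1)$,*
$$
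\sum_{t\ge0}\varphi^t\big(p_{i,t}q_{i,t}-\Pi_i^*\big)\le p_i^*\big(S_i(\beta^*,\rho_i)-S_i(\beta^*,\varphi)\big)\sum_{t\ge0}\varphi^td_t-\mu_i\sum_{t\ge0}\varphi^td_t^2 . \tag{4.4}
$$
*If all $\rho_i>0$, then:*

1. *A small one-period price cut raises the deviator's current profit. Every rival cuts its price in the next period, and the rivals' prices return geometrically to $p^*_{-i}$ from below.*
2. *The rules (4.3) form a Nash equilibrium of the repeated game with discount factors $\rho_1,\dots,\rho_n$. Every bounded change in a firm's price path strictly lowers its payoff.*
3. *For any $\varphi\in[\rho_i,1)$, every nonzero sequence of price cuts is strictly unprofitable for firm $i$. No deviation raises its $(1-\varphi)$-normalized payoff by more than $O(\kappa_-^{-2})$.*

Theorems 4.1, 4.2 and 4.4 establish properties (a), (b) and (c). The equilibrium property also holds approximately while the rivals are still learning and experimenting.

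**Corollary 4.5.** *Suppose in addition that all $\rho_i>0$ and $\Delta\le1$, and fix $P>0$. On the event of Theorem 4.1, the following holds for all $i$ and $T$. Let firm $i$ switch to arbitrary prices in $[-P,P]$ from period $T$ on, while its rivals continue with (1.1) and (3.2). Then its payoff*
$$(1-\rho_i)\sum_{l\ge0}\rho_i^l\,p_{i,T+l}\,q_{i,T+l}$$
*increases by at most $C_0\Delta+C\varepsilon_T$. Here $C_0$ depends only on $a$, $B$ and $P$, and $C$ may also depend on $P$.*

The bound is pathwise, so it applies even to a deviator who knows the market and all future perturbations. Both results are proved in Appendix A.6.

### 4.4 Implications for Experiment Design

Geometric durations are what make the limit explicit. High prices also arise when experiments follow a fixed calendar.

**Proposition 4.6.** *Under Assumptions 1–3, let all $h_i=1$. Suppose each firm redraws its perturbation on its own deterministic schedule, and every experiment lasts between $2$ and $\ell$ periods for some finite $\ell$. Put $\hat\beta_i=b_i-\frac12\sum_{j\ne i}\alpha_jg_{ij}g_{ji}$. Then $p(\hat\beta)>p^N$, and almost surely, for all $i$,*
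$$
\limsup_t\beta_{i,t}\le\hat\beta_i,\qquad \liminf_t p_{i,t}\ge p_i(\hat\beta)-\Delta .
$$

Returning to geometric durations, the markup can be removed without shortening the experiments.

**Proposition 4.7.** *Suppose some firms replace the instrument $x_{i,t}$ in (3.2) by $x_{i,t}-\rho_ix_{i,t-1}$, with $x_{i,0}=0$. Then Theorem 4.1 holds with $F_i\equiv b_i$ for those firms.*

If all firms make this change, the limit is $p^N$. By Theorem 4.2, however, each firm with $\rho_i>0$ strictly lowers its own limiting profit by making it. Both propositions are proved in Appendix A.7.

## 5 Proof Outline

### 5.1 Proof Outline of Theorem 4.1

Because the stepsizes are constant, the rivals' prices stay correlated with $x_{i,t}$ forever. To compute this correlation, we construct a bounded adapted process $v_t$ such that
$$
\big(I+\tau_i\Lambda M(\beta_t)\big)\,x_{i,t}\,p_t=\sigma_i^2e_i+v_t-\mathbb E[v_{t+1}\mid\mathcal F_t], \tag{5.1}
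$$
where $\mathcal F_t$ is generated by the perturbations up to time $t$. The identity is exact, although the slopes are changing.

The floor $t^{-1/2}$ in (3.2) forces the slopes to change slowly on every sample path. We can therefore invert the matrix in (5.1) and average. This shows that $\beta_{i,t+1}$ is a weighted average of $F_i(\beta_1),\dots,F_i(\beta_t)$, up to an error $\widetilde O(t^{-1/2})$.

Finally, $F$ is monotone, concave along rays, and positive at the origin. These properties make it contract toward $\beta^*$ from the whole nonnegative orthant. An induction then gives the rate.

### 5.2 Proof Outline of Theorem 4.4

The deviator's payoff is quadratic in its price path. The linear part is proportional to $\beta_i^*-S_i(\beta^*,\varphi)$. At $\varphi=\rho_i$ it vanishes by the fixed point equation. The quadratic part is negative definite, because the total reaction $\sum_lk_{i,l}$ is smaller than the direct slope $b_i$.

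## 6 Conclusion

Myopic gradient learners with independent randomized experiments can provably learn to collude. The continuation probability of an experiment acts as a discount factor, and the rivals' gradient steps supply the punishment.

The results have four limitations, each of which suggests further work.

- Demand is linear. Global convergence under logit demand would need a different argument.
- The learned rules form a Nash equilibrium, but we do not claim subgame perfection.
- Prices are bounded by the consistent conjectures level and need not approach the monopoly level.
- For experiments on a fixed calendar we prove high prices, but not convergence.

## References

[ACK+24] E. R. Arunachaleswaran, N. Collina, S. Kannan, A. Roth, J. Ziani. Algorithmic collusion without threats. arXiv:2409.03956, 2024.

[AMP24] G. Askenazi-Golan, D. Mergoni Cecchelli, E. Plumb. Reinforcement learning, collusion, and the folk theorem. Preprint, 2024.

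[BDCG25] Q. Bertrand, J. Duque, E. Calvano, G. Gidel. Self-play Q-learners can provably collude in the iterated prisoner's dilemma. *ICML*, 2025.

[BDO24] M. Bichler, J. Durmann, M. Oberlechner. Online optimization algorithms in repeated price competition: Equilibrium learning and algorithmic collusion. arXiv:2412.15707, 2024.

[BFW26] J. Baek, V. F. Farias, F. Wu. Misspecified estimate-then-optimize leads to supra-competitive prices. arXiv:2605.16064, 2026.

[BLM18] M. Bravo, D. Leslie, P. Mertikopoulos. Bandit learning in concave N-person games. *NeurIPS*, 2018.

[BM22] M. Banchio, G. Mantegazza. Artificial intelligence and spontaneous collusion. Preprint, 2022.

[BMP90] A. Benveniste, M. Métivier, P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[Bre81] T. Bresnahan. Duopoly models with consistent conjectures. *American Economic Review*, 1981.

[CCBR23] D. Calderone, B. Chasnov, S. Burden, L. Ratliff. Consistent conjectural variations equilibria: Characterization and stability for a class of continuous games. *IEEE Control Systems Letters*, 2023.

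[CCDP20] E. Calvano, G. Calzolari, V. Denicolò, S. Pastorello. Artificial intelligence, algorithmic pricing, and collusion. *American Economic Review*, 2020.

[CCPW22] Á. Cartea, P. Chang, J. Penalva, H. Waldon. Algorithmic collusion and a folk theorem from learning with bounded rationality. Working paper, 2022.

[CHK15] W. Cooper, T. Homem-de-Mello, A. Kleywegt. Learning and pricing with models that do not explicitly incorporate competition. *Operations Research*, 2015.

[dBMS22] A. den Boer, J. Meylahn, M. P. Schinkel. Artificial collusion: Examining supracompetitive pricing by Q-learning algorithms. Working paper, 2022.

[FCA+18] J. Foerster, R. Chen, M. Al-Shedivat, S. Whiteson, P. Abbeel, I. Mordatch. Learning with opponent-learning awareness. *AAMAS*, 2018.

[FJ87] C. Fershtman, K. Judd. Equilibrium incentives in oligopoly. *American Economic Review*, 1987.

[Har18] J. Harrington. Developing competition law for collusion by autonomous artificial agents. *Journal of Competition Law & Economics*, 2018.

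[HCX22] D. Huo, Y. Chen, Q. Xie. Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. arXiv:2210.00953, 2022.

[HMP21] K. Hansen, K. Misra, M. Pai. Algorithmic collusion: Supra-competitive prices via independent algorithms. *Marketing Science*, 2021.

[Kra64] M. A. Krasnosel'skii. *Positive Solutions of Operator Equations*. Noordhoff, 1964.

[KS85] E. Kalai, W. Stanford. Conjectural variations strategies in accelerated Cournot games. *International Journal of Industrial Organization*, 1985.

[LSM24] S. Li, C. Shi, S. Mehrotra. LEGO: Optimal online learning under sequential price competition. Working paper, 2024.

[LW26] B. Light, W. Wang. Conjectural variations in competitive dynamic pricing: A learning foundation via experimentation design and feedback structure. arXiv:2602.12888, 2026.

[MdB22] J. Meylahn, A. den Boer. Learning to collude in a pricing duopoly. *Manufacturing & Service Operations Management*, 2022.

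[NFD+23] A. Narang, E. Faulkner, D. Drusvyatskiy, M. Fazel, L. Ratliff. Multiplayer performative prediction: Learning in decision-dependent games. *JMLR*, 2023.

[Per82] M. Perry. Oligopoly and consistent conjectural variations. *Bell Journal of Economics*, 1982.

[SZ13] O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*, 2013.

[ZMSJ21] T. Zrnic, E. Mazumdar, S. Sastry, M. Jordan. Who leads and who follows in strategic classification? *NeurIPS*, 2021.

## Appendix A: Proofs

We use three facts throughout.

First, let $H$ be a principal submatrix of $B$ plus a nonnegative diagonal matrix. Write $H=K-G$, where $K$ is its diagonal part. Then $\|K^{-1}G\|\le\lambda$, so
$$
H^{-1}=\sum_{l\ge0}(K^{-1}G)^lK^{-1}\ \text{ has positive entries, and }\ \|H^{-1}\|\le\frac{\|K^{-1}\|}{1-\lambda}. \tag{A.1}
$$

Second, for $\beta,\beta'\ge0$,
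$$
p(\beta')-p(\beta)=M(\beta')^{-1}\operatorname{diag}(\beta-\beta')\,p(\beta). \tag{A.2}
$$
By (A.1) and (A.2), the map $p(\cdot)$ is positive and Lipschitz, and each coordinate is strictly decreasing in each $\beta_j$.

Third, for $0\le\beta\le\bar\beta$, Assumption 3 makes $Q(\beta)$ entrywise nonnegative. Its row sums are $1-\alpha_i(\mu_i+\beta_i)$. Hence $Q(\beta)$ and $Q_{-i}(\beta)$ have norm at most $1-m$.

We abbreviate $M_t=M(\beta_t)$ and $Q_t=Q(\beta_t)$.

### A.1 Properties of the Discounted Slope

**Lemma A.1.** *Let $\beta\ge0$ and $\rho\in[0,1]$.*

1. *We have $\mu_i\le S_i(\beta,\rho)\le b_i$. If $\beta\le\bar\beta$, then (4.2) holds.*
2. *The function $S_i$ is nondecreasing in $\beta$ and strictly decreasing in $\rho$. If $\rho>0$, it is strictly decreasing in $\alpha_j$ for each $j\ne i$. The map $c\mapsto S_i(c\beta,\rho)$ is concave on $[0,\infty)$.*
3. *For any $\rho_1,\dots,\rho_n\in[0,1]$, the map $F$ has a unique fixed point $\beta^*\ge0$. With $\|y\|_*=\max_i|y_i|/\beta_i^*$,*
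$$
\|F(\beta)-\beta^*\|_*\le\lambda\|\beta-\beta^*\|_*\qquad\text{for all }\beta\ge0. \tag{A.3}
$$

*Proof.* In parts 1 and 2 the case $\rho=0$ is immediate, so let $H$ be as in (4.1).

*Part 1.* We have $H\mathbf 1\ge B_{-i}\mathbf 1=\mu_{-i}+g_{\bullet i}$. By (A.1), this gives $0<H^{-1}g_{\bullet i}\le\mathbf 1$, and hence $\mu_i\le S_i<b_i$. Also $H=\rho^{-1}\Lambda_{-i}^{-1}(I-\rho Q_{-i}(\beta))$. For $\beta\le\bar\beta$, the Neumann series of the last factor gives (4.2).

*Part 2.* Let $J$ be a nonzero, nonnegative diagonal matrix. When $H$ moves in direction $J$, the first and second derivatives of $S_i$ are
$$
g_{i\bullet}^\top H^{-1}JH^{-1}g_{\bullet i}>0,\qquad -2\,g_{i\bullet}^\top H^{-1}JH^{-1}JH^{-1}g_{\bullet i}<0 .
$$
The parameters $\beta$, $\rho$ and $\alpha$ enter only through the diagonal of $H$, so the claims follow.

*Part 3.* The map $F$ is continuous and sends the orthant into the box $\{\mu\le\beta\le b\}$. By Brouwer's theorem it has a fixed point $\beta^*$ in that box. Let $u=\|\beta-\beta^*\|_*$ and $f(c)=F_i(c\beta^*)$. Monotonicity gives
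$$
f(\max\{1-u,0\})\le F_i(\beta)\le f(1+u).
$$
Since $f$ is concave and nondecreasing, both outer terms are within $u(f(1)-f(0))$ of $f(1)=\beta_i^*$. Moreover,
$$
f(1)-f(0)\le\beta_i^*-(1-\lambda)b_i\le\lambda\beta_i^* .
$$
This proves (A.3), which implies uniqueness. ∎

### A.2 Pathwise Bounds

**Lemma A.2.** *For every realization of the perturbations and every $t\ge1$:*

1. *$\|p_t\|$, $\|\theta_t\|$ and $\|q_t\|$ are at most $C$.*
2. *$\|\beta_{t+1}-\beta_t\|\le Ct^{-1/2}$.*
3. *$\|p_t-p(\beta_t)\|\le\Delta+Ct^{-1/2}$.*

*Proof.* By (1.1) and (3.1),
$$
p_{t+1}=Q_tp_t+\Lambda a+\zeta_t,\qquad \zeta_t=\Lambda\xi_t+x_{t+1}-x_t,\qquad \|\zeta_t\|\le m\Delta. \tag{A.4}
$$
Part 1 follows from $\|Q_t\|\le1-m$.

Part 2 is trivial for $t=1$. For $t\ge2$, part 1 and $\eta_t\le h_i/t$ show that the numerator and denominator in (3.2) each change by at most $C/t$ between $t-1$ and $t$. On the region $D\ge t^{-1/2}$, the map $\operatorname{clip}_{[0,\bar\beta_i]}(N/D)$ is $\sqrt t$-Lipschitz in $N$ and $\bar\beta_i\sqrt t$-Lipschitz in $D$. This proves part 2.

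For part 3, let $y_t=\|p_t-p(\beta_t)\|$. Subtract $p(\beta_t)=Q_tp(\beta_t)+\Lambda a$ from (A.4), and use part 2 and (A.2). This gives
$$
y_{t+1}\le(1-m)y_t+m\Delta+C(t+1)^{-1/2}.
$$
Hence $y_t\le\Delta+C\sum_{s\le t}(1-m)^{t-s}s^{-1/2}$. Since $t/s\le1+t-s$, the sum is at most $m^{-2}t^{-1/2}$. ∎

We also need two facts about the averages. Fix a firm, put $h=h_i$, and write $\langle y\rangle_t=\sum_{s\le t}\omega_sy_s$. The weights sum to one, and $\omega_{s+1}/\omega_s=(s+h-1)/s\ge1$. Therefore
$$
\omega_1\le\dots\le\omega_t=\eta_t,\qquad\sum_s\omega_s^2\le\eta_t\le h/t. \tag{A.5}
$$
Furthermore, for $0<c\le1/2$,
$$
\sum_{s\le t}\omega_ss^{-c}\le\frac{h}{h-c}\,t^{-c}. \tag{A.6}
$$
This is clear for $t=1$. For the inductive step, concavity gives $(t-1)^{1-c}\le t^{-c}(t-1+c)$. The left side of (A.6) is then at most
$$
\frac{t^{-c}}{t+h-1}\Big(\frac{h(t-1+c)}{h-c}+h\Big)=\frac h{h-c}\,t^{-c}.
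$$

### A.3 What the Experiments Measure

Define
$$
w_{i,s}=\frac{\sigma_i^2}{1+\tau_i\alpha_i\big(F_i(\beta_s)+\beta_{i,s}\big)} .
$$
By Lemma A.1 and Assumption 3, for all $s,s'$,
$$
\frac{\sigma_i^2}{1+\tau_i}\le w_{i,s}\le\sigma_i^2,\qquad \frac{w_{i,s}}{w_{i,s'}}\le\frac{b_i+\bar\beta_i}{\mu_i}. \tag{A.7}
$$

**Lemma A.3.** *With probability at least $1-\delta$, for all $i$ and $t$,*
$$
\big|D_{i,t}-\langle w_i\rangle_t\big|+\big|N_{i,t}-\langle w_iF_i(\beta)\rangle_t\big|\le C\sqrt{L_t/t}.
$$

*Proof.* Fix $i$.

*Step 1: proof of (5.1).* Let $A_t=\sum_{l\ge0}\rho_i^l(a+\xi_{t+l})$, which is deterministic. Set
$$
v_t=\sum_{j\ne i}\frac{x_{i,t}x_{j,t}}{1-\rho_i\rho_j}\,e_j+\tau_i\,x_{i,t}\Lambda A_t+\frac{x_{i,t}\theta_t}{1-\rho_i}.
$$
This process is adapted, and $\|v_t\|\le C$. The vector $\theta_{t+1}$ is $\mathcal F_t$-measurable. Given $\mathcal F_t$, the coordinates of $x_{t+1}$ are independent with means $\rho_jx_{j,t}$. The three terms of $v_t$ therefore contribute to $v_t-\mathbb E[v_{t+1}\mid\mathcal F_t]$, respectively,
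$$
x_{i,t}x_t-\sigma_i^2e_i,\qquad \tau_ix_{i,t}\Lambda(a+\xi_t),\qquad x_{i,t}\theta_t-\tau_ix_{i,t}\Lambda(a+\xi_t-M_tp_t).
$$
Adding these and using $p_t=\theta_t+x_t$ gives (5.1).

*Step 2: averaging.* Let
$$
R_s=(I+\tau_i\Lambda M_s)^{-1}=(1-\rho_i)(I-\rho_iQ_s)^{-1}.
$$
Then $\|R_s\|\le1$. The resolvent identity and Lemma A.2 give $\|R_s-R_{s-1}\|\le Cs^{-1/2}$. By (5.1),
$$
\langle x_ip\rangle_t-\sigma_i^2\langle Re_i\rangle_t=\sum_{s\le t}\omega_sR_s\big(v_{s+1}-\mathbb E[v_{s+1}\mid\mathcal F_s]\big)+\sum_{s\le t}\omega_sR_s(v_s-v_{s+1}).
$$
Since $R_s$ is $\mathcal F_s$-measurable, the first sum has martingale increments, bounded by $C\omega_s$. By Azuma's inequality and (A.5), each of its coordinates is at most $C\sqrt{L_t/t}$ in absolute value, except with probability $2e^{-L_t}$.

Summation by parts bounds the norm of the second sum by
$$
C\Big(\omega_1+\omega_t+\sum_{s=2}^t\big(\omega_s-\omega_{s-1}+\omega_ss^{-1/2}\big)\Big)\le Ct^{-1/2},
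$$
where we used (A.5) and (A.6).

Now repeat the argument with $R_s=1$ and the scalar process $x_{i,t}(A_t)_i$ in place of $v_t$. It gives $|\langle x_i(a_i+\xi_i)\rangle_t|\le C\sqrt{L_t/t}$, except with probability $2e^{-L_t}$. Over all firms, coordinates and times, the failure probability is at most $\sum_t2n(n+1)e^{-L_t}\le\delta$.

*Step 3: identifying the averages.* Let $z=R_se_i$, so that $(I+\tau_i\Lambda M_s)z=e_i$. If $\rho_i>0$, the rows other than $i$ read $Hz_{-i}=g_{\bullet i}z_i$, with $H$ as in (4.1). Hence
$$(Bz)_i=F_i(\beta_s)z_i.$$
This also holds if $\rho_i=0$, since then $z=e_i$. Row $i$ now gives $\sigma_i^2z_i=w_{i,s}$. The lemma follows from Step 2 and the identities
$$
D_{i,t}=e_i^\top\langle x_ip\rangle_t,\qquad N_{i,t}=e_i^\top B\langle x_ip\rangle_t-\langle x_i(a_i+\xi_i)\rangle_t .\qquad\blacksquare
$$

### A.4 Proof of Theorem 4.1

Lemma A.1 gives the claims about the fixed point. We work on the event of Lemma A.3. Put $u_t=\|\beta_t-\beta^*\|_*$, which is always at most $C$.

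*Part 1.* We first show that, for a constant $C_1$ of the same kind as $C$,
$$
\frac{|\beta_{i,t+1}-\beta_i^*|}{\beta_i^*}\le\lambda\,\frac{\langle w_iu\rangle_t}{\langle w_i\rangle_t}+C_1\sqrt{L_t/t}. \tag{A.8}
$$
Suppose $\sqrt{L_t/t}\le1/C$ for a sufficiently large $C$. Lemma A.3 and (A.7) then give $D_{i,t}\ge\sigma_i^2/(2+2\tau_i)\ge t^{-1/2}$, so the floor in (3.2) is inactive. They also give
$$
\left|\frac{N_{i,t}}{D_{i,t}}-\frac{\langle w_iF_i(\beta)\rangle_t}{\langle w_i\rangle_t}\right|\le C\sqrt{L_t/t}.
$$
Clipping cannot increase the distance to $\beta_i^*\in[0,\bar\beta_i]$, so (A.8) follows from (A.3). For the remaining $t$, (A.8) holds once $C_1$ is large enough, because its left side is at most $C$.

Next, (A.6), (A.7) and the definition of $\gamma$ give
$$
\frac{\sum_s\omega_sw_{i,s}(s^{-\gamma}-t^{-\gamma})}{\sum_s\omega_sw_{i,s}}\le\frac{b_i+\bar\beta_i}{\mu_i}\cdot\frac{\gamma}{h_i-\gamma}\,t^{-\gamma}\le\frac{1-\lambda}2\,t^{-\gamma}. \tag{A.9}
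$$

Let $t_0=\lceil4/(1-\lambda)\rceil$. Choose $C_2\ge4C_1/(1-\lambda)$ so that $u_t\le C_2\varepsilon_t$ for $t\le t_0$. Suppose this bound holds up to some $t\ge t_0$. Since $L_s\le L_t$ for $s\le t$, (A.8) and (A.9) yield
$$
u_{t+1}\le\Big(\frac{1+\lambda}2\,C_2+C_1\Big)\varepsilon_t\le\Big(1-\frac{1-\lambda}4\Big)\Big(1+\frac1t\Big)C_2\,\varepsilon_{t+1}\le C_2\,\varepsilon_{t+1}.
$$
Part 1 follows by induction. Since $\delta$ is arbitrary, $\beta_t\to\beta^*$ almost surely.

*Part 2.* Combine part 1 with Lemma A.2(3) and (A.2).

*Part 3.* Summing the update (1.1) gives
$$
M(\beta^*)\sum_{s\le t}(p_s-p^*)=\sum_{s\le t}\xi_s-\sum_{s\le t}\operatorname{diag}(\beta_s-\beta^*)p_s-\Lambda^{-1}(\theta_{t+1}-\theta_1).
$$
Divide by $t$, and use (A.1), Lemma A.2(1) and $\sum_{s\le t}\varepsilon_s\le2t\varepsilon_t$. ∎

### A.5 Proofs of Theorems 4.2 and 4.3

**Lemma A.4.** *Let $0<\beta'\le\beta$ with $\beta'\ne\beta$. Suppose $\beta_i'\ge S_i(\beta',1)$ for all $i$. Then $p(\beta')>p(\beta)$ and $\Pi(\beta')>\Pi(\beta)$.*

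*Proof.* The claim about prices follows from (A.2). For profits, fix $i$ and move from $\beta$ to $\beta'$ in two stages.

First lower $\beta_{-i}$ to $\beta'_{-i}$. This raises $p_i$ and hence $\Pi_i=\beta_ip_i^2$, strictly if $\beta_{-i}\ne\beta'_{-i}$.

Next hold $\beta'_{-i}$ fixed and let $y$ denote the slope of firm $i$. Eliminating $p_{-i}$ from $Mp=a$ gives
$$
p_i=\frac{a_i+g_{i\bullet}^\top M_{-i}(\beta')^{-1}a_{-i}}{y+S_i(\beta',1)} .
$$
So $\Pi_i$ is a positive multiple of $y/(y+S_i(\beta',1))^2$, which is strictly decreasing for $y\ge S_i(\beta',1)$. Lowering $y$ from $\beta_i$ to $\beta_i'$ therefore raises $\Pi_i$, strictly if $\beta_i\ne\beta_i'$. At least one of the two stages is strict. ∎

*Proof of Theorem 4.2.* Increase one parameter as in part 2, and let $F'$ and $\beta'$ be the new map and its fixed point. By Lemma A.1(2), $F'(\beta^*)\le\beta^*$ and $F'(\beta^*)\ne\beta^*$. The iterates of $F'$ started at $\beta^*$ are nonincreasing by monotonicity, and they converge to $\beta'$ by (A.3). Thus $\beta'\le\beta^*$ and $\beta'\ne\beta^*$.

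Also $\beta_i'=F_i'(\beta')\ge S_i(\beta',1)$ for every $i$, so Lemma A.4 proves part 2. If all $\rho_i=0$, then $\beta^*=b$. Part 1 follows by raising the $\rho_i$ one at a time. ∎

*Proof of Theorem 4.3.*

*Part 1.* For $\rho_i>0$, let $H=M_{-i}(\beta^*)+(\tau_i\Lambda_{-i})^{-1}$. By (A.1), $\|H^{-1}\|\le\kappa_+/(1-\lambda)$. Hence
$$
H^{-1}=\tau_i\Lambda_{-i}-\tau_i\Lambda_{-i}M_{-i}(\beta^*)H^{-1}=\tau_i\Lambda_{-i}+O(\kappa_+^2).
$$
It follows that
$$
b_i-\beta_i^*=\tau_i\sum_{j\ne i}\alpha_jg_{ij}g_{ji}+O(\kappa_+^2),\qquad b_i-\beta_i^*=O(\kappa_+).
$$
Both statements also hold if $\rho_i=0$. By (A.2), $p^*-p^N=M(b)^{-1}\operatorname{diag}(b-\beta^*)p^*$. In particular $p^*=p^N+O(\kappa_+)$, and substituting this back proves the claim.

*Part 2.* Apply Lemma A.1(3) to the map $F^{\rm cc}_i=S_i(\cdot,1)$. It gives a unique $\beta^{\rm cc}$ and a corresponding norm $\|\cdot\|_{\rm cc}$. Since $F^{\rm cc}\le F$, the iteration argument above gives $\beta^{\rm cc}\le\beta^*$, so $p^*\le p(\beta^{\rm cc})$.

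The resolvent identity and (A.1) give
$$
0\le S_i(\beta,\rho_i)-S_i(\beta,1)=O(1/\kappa_-),\qquad\text{uniformly in }\beta\ge0. \tag{A.10}
$$
Therefore $\|\beta^*-\beta^{\rm cc}\|_{\rm cc}\le O(1/\kappa_-)+\lambda\|\beta^*-\beta^{\rm cc}\|_{\rm cc}$. The claim follows from (A.2).

*Part 3.* By uniqueness the fixed point is symmetric. It solves $(b-\beta)(b+\beta+1/\kappa)=g^2$, whose nonnegative root is the stated one. As $\kappa\to\infty$, this root tends to $\sqrt{b^2-g^2}$. At that value,
$$
\frac{p(\beta)}{p^N}=\frac{2b-g}{b-g+\beta},\qquad \frac{\Pi(\beta)}{\Pi^N}=\frac\beta b\Big(\frac{2b-g}{b-g+\beta}\Big)^2 .
$$
Both ratios are asymptotic to $(1-g^2/b^2)^{-1/2}$ as $g\uparrow b$. ∎

### A.6 Proofs of Theorem 4.4 and Corollary 4.5

*Proof of Theorem 4.4.* Let $y_t=p_{-i,t}-p^*_{-i}$. By (4.3),
$$
y_0=0,\qquad y_{t+1}=Q_{-i}(\beta^*)y_t+\Lambda_{-i}g_{\bullet i}\,d_t. \tag{A.11}
$$
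Writing $k_l=k_{i,l}(\beta^*)$, we obtain
$$
q_{i,t}=\beta_i^*p_i^*-b_id_t+\sum_{l=1}^tk_ld_{t-l}.
$$
Multiply by $\varphi^t(p_i^*+d_t)$ and sum over $t$. All series converge absolutely. By (4.2), the left side of (4.4) equals
$$
p_i^*\big(\beta_i^*-S_i(\beta^*,\varphi)\big)\sum_t\varphi^td_t-b_i\sum_t\varphi^td_t^2+\sum_{l\ge1}k_l\sum_{t\ge l}\varphi^td_td_{t-l}.
$$
Since $2\varphi^td_td_{t-l}\le\varphi^td_t^2+\varphi^{t-l}d_{t-l}^2$, each inner sum is at most $\sum_t\varphi^td_t^2$. Also $k_l\ge0$ and $b_i-\sum_lk_l=S_i(\beta^*,1)\ge\mu_i$. Together with $\beta_i^*=S_i(\beta^*,\rho_i)$, this proves (4.4).

For part 1, the derivative of current profit in the firm's own price is $(\beta_i^*-b_i)p_i^*<0$. The rivals' response is read from (A.11), using $Q_{-i}\ge0$ and $\|Q_{-i}\|\le1-m$.

Part 2 is (4.4) with $\varphi=\rho_i$. The rivals' rules are deterministic, so it suffices to consider deviations given by price paths.

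For part 3, let $c$ be the coefficient of $\sum_t\varphi^td_t$ in (4.4). For $\varphi\ge\rho_i$, Lemma A.1(2) and (A.10) give $0\le c=O(1/\kappa_-)$. The right side of (4.4) is therefore negative for every nonzero sequence $d\le0$. In general, $cd_t-\mu_id_t^2\le c^2/(4\mu_i)$ for each $t$. ∎

*Proof of Corollary 4.5.* After the deviation, the rivals' prices obey the rows of (A.4) other than $i$, with the bounded input $p_{i,t}$. The proofs of Lemma A.2(1) and (2) therefore still apply to the rivals. All profits are bounded by $C$, so we may assume $\varepsilon_T\le1$. Theorem 4.1 and Lemma A.2(2) give
$$
\|\beta_{-i,T+l}-\beta^*_{-i}\|\le C(1+l)\varepsilon_T .
$$

Let $\tilde p_{-i,l}$ be the noise-free response of the rules (4.3) to the same price path of firm $i$. It is bounded by $C$. Put $y_l=\|p_{-i,T+l}-\tilde p_{-i,l}\|$. Theorem 4.1 gives $y_0\le\Delta+C\varepsilon_T$. Subtracting the two recursions gives
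$$
y_{l+1}\le(1-m)y_l+m\Delta+C(1+l)\varepsilon_T .
$$
Hence $y_l\le\Delta+C(1+l)\varepsilon_T$.

The deviator's profits in the two systems differ at step $l$ by at most $P(b_iy_l+\xi_{\max})$, and $\xi_{\max}\le b_i\Delta$. By Theorem 4.4(2), its payoff after deviating is at most $\Pi_i^*+C_0\Delta+C\varepsilon_T$.

Without the deviation, Theorem 4.1 and Lemma A.2 give $\|p_{T+l}-p^*\|\le\Delta+C(1+l)\varepsilon_T$. Profit is quadratic in prices and shocks, and $\Delta,\varepsilon_T\le1$. The profit at step $l$ is thus at least $\Pi_i^*-C_0\Delta-C(1+l)^2\varepsilon_T$. Summing with weights $(1-\rho_i)\rho_i^l$ and comparing the two payoffs completes the proof. ∎

### A.7 Proofs of Propositions 4.6 and 4.7

*Proof of Proposition 4.6.* Lemma A.2 is pathwise, so it remains valid. Fix $i$. Let its $k$th experiment start at time $s$, last $\ell_k$ periods, and use the perturbation $x^{(k)}$. Let $\mathcal G_k$ be generated by the firm's earlier perturbations and by all perturbations of its rivals. Then $\theta_s$ and $\beta_s$ are $\mathcal G_k$-measurable, and $\mathbb E[x^{(k)}\mid\mathcal G_k]=0$.

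During this experiment, replacing $Q_t$ by $Q_s$ in (A.4) changes the prices by $O(s^{-1/2})$. After the replacement, $p_{s+l}$ equals $x^{(k)}Q_s^le_i$ plus a bounded $\mathcal G_k$-measurable vector. Put $z^{(k)}=\sum_{l<\ell_k}Q_s^le_i$. The strong law for bounded martingale differences gives, almost surely,
$$
tD_{i,t}=\sigma_i^2\sum_kz_i^{(k)}+o(t),\qquad tN_{i,t}=\sigma_i^2\sum_k(Bz^{(k)})_i+o(t),
$$
where the sums run over experiments completed by time $t$. Since $z_i^{(k)}\ge1$, we have $\liminf_tD_{i,t}\ge\sigma_i^2/\ell$.

For $j\ne i$, nonnegativity of $Q_s$ gives
$$
z_j^{(k)}\ge\alpha_jg_{ji}\sum_{l=0}^{\ell_k-2}(Q_s^le_i)_i\ge\tfrac12\alpha_jg_{ji}\,z_i^{(k)} .
$$
The last step holds because the displayed sum is at least $1$, while the omitted term of $z_i^{(k)}$ is at most $1$. Hence $(Bz^{(k)})_i\le\hat\beta_iz_i^{(k)}$.

Since $\alpha_jg_{ji}\le1$, we have $0<\hat\beta<b$. Thus $\limsup_t\beta_{i,t}\le\hat\beta_i$. The claims about prices follow from (A.2) and Lemma A.2(3). ∎

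*Proof of Proposition 4.7.* The new instruments are bounded, so Lemma A.2 still holds. For an unmodified firm, the proof of Lemma A.3 uses only that the slopes are adapted, lie in their clipping intervals, and vary slowly. It is therefore unchanged.

For a modified firm, let $\tilde x_t=x_{i,t}-\rho_ix_{i,t-1}$. For $t\ge2$,
$$
\mathbb E[\tilde x_t\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[\tilde x_tp_t\mid\mathcal F_{t-1}]=(1-\rho_i^2)\sigma_i^2e_i .
$$
The first period contributes at most $C/t$ to each average. Azuma's inequality and (A.5) now give the conclusion of Lemma A.3, with $F_i\equiv b_i$ and $w_{i,s}=(1-\rho_i^2)\sigma_i^2$. These weights satisfy (A.7), so the argument of Appendix A.4 applies without change. ∎
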